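# Optimizing Nonlinear Institutional Objectives over Stable Matchings with Salaries and Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

Csáji and Sun showed that, with strict preferences and no payments, a sum of arbitrary institutional objectives can be minimized over stable matchings in polynomial time. Their proof converts the objectives into edge weights. We study many-to-many markets in which agents may be indifferent and each pair agrees on a salary from a given interval. Payoffs are quasi-linear and additive up to capacities, and every admissible salary is acceptable to both parties. In these markets the conversion is in general impossible.

We show that arbitrary objectives of the agents' partner sets can nevertheless be optimized over all stable matchings in strongly polynomial time, provided the payoffs are in general position. For arbitrary payoffs, we optimize over strongly stable matchings whenever the objectives are M-convex on the sets of tied partners. This condition is sharp: every fixed rational function that violates it, together with affine terms, gives an NP-hard problem. In the original model, with $m$ acceptable pairs and polynomially bounded integer objectives, we reduce the running time to $m^{1+o(1)}$ plus $O(m)$ evaluations of the objectives.

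## 1 Introduction

An institution in a centralized matching market often cares about the composition of its cohort. It may want a balance of backgrounds, or want siblings admitted together. Such goals are naturally described by a set function $g_i$ of the students assigned to institution $i$. Csáji and Sun [2026] proved that $\sum_i g_i(M(i))$ can be minimized over the stable matchings $M$ in polynomial time, whatever the functions are. They also allow capacities and objectives on both sides.

Their theorem assumes strict preferences and fixed terms for every match. However, many markets have coarse priorities, negotiable stipends, or salaries between a floor and a ceiling. Both assumptions matter for the proof, which relies on each institution having few stable cohorts, on which $g_i$ agrees with a sum of edge weights. With ties, an institution can have exponentially many stable cohorts. With salaries, suitable edge weights may not exist even when there are no ties (Example 1).

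This leads to the question of this paper: **which institutional objectives can still be optimized when the market has salaries and ties?**

### 1.1 Our contributions

Throughout, there are $n$ agents and $m$ acceptable pairs. Objectives depend on partner sets, not on salaries, and one evaluation takes time $T_g$.

First, we extend the theorem of Csáji and Sun to markets with bounded salaries. If the payoffs are in general position, then arbitrary objectives can be optimized over all stable matchings in strongly polynomial time (Corollary 1). Stable matchings always exist in these markets, and every market with strict preferences and no payments is a special case.

Second, we drop general position. Ordinary stability then makes even linear objectives NP-hard, so we use strong stability, which agrees with it in general position. Our main result (Theorem 3) finds an optimal strongly stable matching, or reports that none exists, whenever the objectives are *tie-convex*. This condition asks for M-convexity only among partners that are tied with one another. It covers the diversity objective under one-to-one counting, for any ties and salaries.

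Third, we show that tie-convexity cannot be relaxed (Theorem 5). For many-to-one markets without salaries, this gives an exact threshold. Optimizing arbitrary objectives over strongly stable matchings is polynomial if students have strict lists or institutions have ties of length at most three. It is NP-hard with student ties of length two and institution ties of length four.

Finally, we speed up the original theorem (Theorem 4). For integer objectives bounded by $W$, the time falls from $O(n^3\log^2 n+n^2T_g)$ to $m^{1+o(1)}\log W+O(mT_g)$. The largest of the real-valued objectives can be minimized in $O(m\log m+mT_g)$ time.

**Table 1.** Scope of the results.

| Result | Salaries | Ties | Stability | Objectives |
|---|---|---|---|---|
| Csáji and Sun [2026] | no | no | ordinary | arbitrary |
| Kunysz [2018], one-to-one | no | any | strong | linear |
| **Corollary 1** | yes | general position | ordinary | arbitrary |
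| **Theorem 3** | yes | any | strong | tie-convex |
| **Theorem 4** | no | any | super | arbitrary |

### 1.2 Paper Structure

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 gives an auction that computes market-clearing cutoffs. Section 5 contains the main theorem and the faster algorithm. Section 6 proves the hardness result.

## 2 Related Work

Linear optimization over stable matchings goes back to Irving, Leather and Gusfield [1987], who reduced it to the closure problem of Picard [1976]. Bansal et al. [2007] and Eirinakis et al. [2012] treated many-to-many markets. Sums of scores that depend on each agent's own partners were considered by Cheng, McDermid and Suzuki [2008] and, in the form improved here, by Csáji and Sun [2026]. Faenza, Foussoul and He [2025] characterize the objectives representable by cuts over rotations. Sheng and Yokoi [2026] minimize the gap between agents' utilities. All these algorithms assume strict preferences and no payments.

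Irving [1994] introduced strong stability and super-stability for markets with ties. Under ordinary stability, ties make it NP-hard even to maximize the size of the matching [Manlove et al., 2002]. For one-to-one markets, Manlove [2002] established a lattice of strongly stable matchings, and Kunysz, Paluch and Ghosal [2016] represented it compactly. Kunysz [2018] solved the linear optimization problem; see also Hu and Garg [2021] and Kamiyama [2024].

Markets mixing fixed and negotiable terms were studied by Eriksson and Karlander [2000] and Hochstättler, Jin and Nickel [2005]. Fujishige and Tamura [2007] proved that pairwise stable outcomes exist with bounded salaries and M$^\natural$-concave valuations, which include additive valuations with capacities. Aggarwal et al. [2009] used a general position assumption in a related auction model.

Several of our tools adapt known ideas. Lemmas 3 and 4 follow the decomposition argument of Demange and Gale [1985], and Section 4 follows the auction of Demange, Gale and Sotomayor [1986]. Theorem 4 combines the rotation search of Gusfield [1987] with fast maximum flow. The copying gadget in Section 6 is in the spirit of Feder [2001]. Our main new ingredient is Lemma 9, which replaces the edge-weight representation and makes nonlinear objectives tractable.

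## 3 Preliminaries

### 3.1 The Matching Model and Stability

A market is a bipartite graph $(S\cup I,E)$ of students and institutions with no isolated agents. Write $V=S\cup I$. For $F\subseteq E$, let $F(v)$ be the set of edges of $F$ at $v$. Each agent has an integer capacity $q_v\ge1$, and we may assume $q_v\le|E(v)|+1$. A *matching* is a set $M\subseteq E$ with $|M(v)|\le q_v$ for all $v$. An agent is *full* if equality holds.

Each edge $e=(s,i)$ has a rational *surplus* $\gamma(e)$ and rational *caps* $p_s(e),p_i(e)$ satisfying

$$\max\{p_s(e),p_i(e)\}<\gamma(e)\le p_s(e)+p_i(e).$$

A *split* of $e$ is a pair of real payoffs $(\pi_s,\pi_i)$ with sum $\gamma(e)$ such that $\pi_s\le p_s(e)$ and $\pi_i\le p_i(e)$. The caps express the salary ceiling and floor, and both payoffs are always positive. After scaling, we assume that all surpluses and caps are even integers.

An edge is *rigid* if $\gamma(e)=p_s(e)+p_i(e)$, so that it has only one split. Otherwise it is *flexible*. A *rigid market* has only rigid edges. It is an ordinary market in which $p_v$ describes the preference list of $v$, possibly with ties.

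An *outcome* is a matching together with a split of each of its edges. The *threshold* of an agent is its smallest payoff if it is full, and $0$ otherwise.

**Definition 1 (Stability).** An outcome with matching $M$ is

- *stable* if no edge outside $M$ has a split giving both ends more than their thresholds;
- *strongly stable* if no such edge has a split giving both ends at least their thresholds and one end more;
- *super-stable* if no such edge has a split giving both ends at least their thresholds.

A matching has one of these properties if some outcome with that matching does.

**Definition 2 (General Position).** List all caps and the surpluses of all flexible edges. The market is in *general position* if no nonempty selection of entries, each taken once with sign $+$ or $-$, sums to zero.

This excludes only finitely many hyperplanes of parameters. A market with strict preferences and no payments is put in general position by using distinct powers of two as caps.

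**Definition 3 (Neutral Sets).** A *neutral cycle* is a cycle with a split on each edge such that every agent on it receives the same payoff from its two edges. Let $T_v(\tau)$ be the set of edges at $v$ that lie on a neutral cycle in which $v$ receives $\tau$. The nonempty sets $T_v(\tau)$ are the *neutral sets* of $v$.

In a rigid market, each neutral set is contained in a tie. If one side of a rigid market has strict lists, there are no neutral sets.

### 3.2 Institutional Objectives

Every agent $v$ has an objective $g_v:2^{E(v)}\to\mathbb R$, given by an evaluation oracle. The *utilitarian* cost of a matching is $g(M)=\sum_v g_v(M(v))$, and its *egalitarian* cost is $\max_v g_v(M(v))$. An algorithm is strongly polynomial here if it uses a number of arithmetic operations and evaluations polynomial in $m$.

A function $f$ from the $k$-subsets of a finite set to $\mathbb R\cup\{\infty\}$ is *M-convex* if, for all $X,Y$ of finite value and all $a\in X\setminus Y$, some $b\in Y\setminus X$ satisfies

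$$f(X)+f(Y)\ge f(X-a+b)+f(Y+a-b).\tag{1}$$

**Definition 4 (Tie-Convexity).** The objective $g_v$ is *tie-convex* if, for every neutral set $T$ of $v$ and every $B\subseteq E(v)\setminus T$, the function $X\mapsto g_v(B\cup X)$ is M-convex on the subsets of $T$ of size $q_v-|B|$.

Exchanges stay between $X\cap Y$ and $X\cup Y$, so the property passes from $T$ to its subsets. In a rigid market it therefore suffices to check it on ties.

If $q_v=1$ or $|T|\le3$, any two distinct sets $X,Y$ under consideration differ by one swap, and (1) holds with equality. Thus **every objective is tie-convex for an agent that has capacity one, or has no neutral set with more than three edges.**

Csáji and Sun consider three examples. Each student belongs to some categories, and an institution with $z$ students of category $c$ pays the convex penalty $\phi_c(z)=(\ell^c-z)^++(z-u^c)^+$, where $\ell^c$ and $u^c$ are its quotas.

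**One-to-all counting.** Each student counts toward all her categories. If the categories form a laminar family, the total penalty is M$^\natural$-convex.

**One-to-one counting.** Each student counts toward one of her categories, chosen to minimize the total penalty. This objective is the infimal convolution of the functions $X\mapsto\phi_c(|X|)$, each defined on the subsets of category $c$. It is therefore M$^\natural$-convex for any system of categories.

**Siblings.** The objective is minus the number of families placed entirely at the institution.

The M$^\natural$-convexity statements are standard [Murota, 2003, Chapter 6]. An M$^\natural$-convex set function is M-convex on the sets of any fixed size, so these objectives are tie-convex. We use two further facts.

**Theorem 1 (Murota).**

(a) The sum of two M-convex functions on the $k$-subsets of a set can be minimized in strongly polynomial time, given evaluation oracles and a set of finite value for each [Murota, 1996].

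(b) A real-valued function on the $k$-subsets of a set is M-convex if the exchange property holds for all pairs with $|X\setminus Y|=2$ [Murota, 2003, Theorem 6.4].

### 3.3 Structural Results for Stable Matchings

Let $t\in\mathbb R^V_{\ge0}$ be a vector of *cutoffs*. An edge $e=(s,i)$ is *available* at $t$ if $t_s\le p_s(e)$ and $t_i\le p_i(e)$. Its *status* is

- *forced* if it is available and $t_s+t_i<\gamma(e)$;
- *optional* if it is available and $t_s+t_i=\gamma(e)$;
- *excluded* otherwise.

An edge set is *consistent* with $t$ if it contains every forced edge and no excluded edge. Two properties follow from the definitions.

**(P1)** If an edge is not excluded, and the cutoffs at its ends weakly decrease, at least one strictly, then it becomes forced. Equivalently, an edge that is not forced becomes excluded under the opposite change.

**(P2)** An available edge with a zero cutoff at one end is forced.

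**Definition 5 (Clearing).** A pair $(t,M)$ is *clearing* if $M$ is a matching consistent with $t$ and every agent with $t_v>0$ is full. Let $\mathcal M_t$ be the set of such matchings. We call $t$ clearing if $\mathcal M_t\ne\emptyset$.

**Lemma 1.** A matching $M$ is strongly stable if and only if $(t,M)$ is clearing for some $t$. The vector $t$ can be taken integral.

*Proof.* An edge has a split giving both ends at least their cutoffs exactly when it is not excluded. Such a split exceeds one of the cutoffs exactly when the edge is forced. Hence the thresholds of a strongly stable outcome form a clearing pair with its matching.

Conversely, given a clearing pair, split every edge of $M$ so that both ends receive at least their cutoffs. The thresholds are then at least $t$. An edge outside $M$ that violates strong stability would be forced at $t$, which is impossible.

For integrality, replace every cutoff in an open interval $(2k,2k+2)$ by $2k+1$. This preserves all comparisons with caps and with zero. The rounding is monotone and commutes with $x\mapsto\gamma(e)-x$. It therefore preserves each of the inequalities $t_s+t_i\le\gamma(e)$ and $t_s+t_i\ge\gamma(e)$, so the pair remains clearing. ∎

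**Lemma 2.** In general position, every stable matching is strongly stable, and there are no neutral cycles.

*Proof.* Let $t$ be the thresholds of a stable outcome with matching $M$. The pair $(t,M)$ is clearing, except that some forced edges may lie outside $M$. Each such edge $e$ has an end $v$ with $t_v=p_v(e)$, since otherwise some split would exceed both thresholds. We remove these exceptions one at a time.

Fix such $e$ and $v$. Let $K$ be the component of $v$ in the graph of flexible edges $f=(s,i)$ with $t_s+t_i=\gamma(f)$. For $u\in K$, the cutoff $t_u$ is a signed sum of $p_v(e)$ and the surpluses along a path. General position gives $t_u\ne0$, and $t_u\ne p_u(f)$ whenever $(u,f)\ne(v,e)$.

Add a small $\varepsilon>0$ to the cutoffs in $K$ on the side of $v$, and subtract it from the other cutoffs in $K$. Then $e$ becomes unavailable, and no other edge changes availability. Other flexible edges keep their status, because equalities $t_s+t_i=\gamma(f)$ are preserved and strict inequalities persist. Other rigid edges keep their status, because a rigid edge is optional only when both cutoffs equal its caps. Every remaining exception has its equality $t_u=p_u(f)$ at an agent outside $K$, so that equality survives. Repeating this step yields a clearing pair, and Lemma 1 applies.

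On a neutral cycle of flexible edges, the alternating sum of the surpluses is zero. If a neutral cycle has a rigid edge $f$, start at an end $u$ of $f$ and walk away from $f$ until reaching an agent $u'$ whose next edge $f'$ is rigid. Then $p_{u'}(f')$ is a signed sum of $p_u(f)$ and the surpluses traversed, and $(u',f')\ne(u,f)$. Both cases contradict general position. ∎

From now on cutoffs are integral. We say that $t$ is *ahead* of $t'$ at an institution $i$ if $t_i>t'_i$, and at a student $s$ if $t_s<t'_s$. Write $t'\preceq t$ if $t'$ is nowhere ahead of $t$. Meet and join in this order are taken coordinatewise.

**Lemma 3.** Let $(t,M)$ and $(t',N)$ be clearing. Partition $V$ into the set $V^+$ where $t$ is ahead, the set $V^-$ where $t'$ is ahead, and the set $V^0$ where they agree. Every edge of $M\triangle N$ has both ends in the same part. Moreover, $|M(v)|=|N(v)|$ for all $v$.

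*Proof.* Put $I^+=I\cap V^+$ and $S^+=S\cap V^+$. Let $x(Y)$ and $y(Y)$ count the edges of $M\setminus N$ and $N\setminus M$, respectively, that meet a set $Y$.

An edge of $M\setminus N$ at $I^+$ ends in $S^+$, since otherwise (P1) makes it forced at $t'$. Likewise, an edge of $N\setminus M$ at $S^+$ ends in $I^+$. Agents of $I^+$ are full in $M$, and agents of $S^+$ are full in $N$. Consequently,

$$x(I^+)\le x(S^+)\le y(S^+)\le y(I^+)\le x(I^+).$$

Equality holds throughout. Hence no edge of $M\triangle N$ leaves $V^+$, and each agent of $V^+$ has equal degrees in $M$ and $N$. The same holds for $V^-$ by symmetry.

Edges of $M\triangle N$ at $v\in V^0$ thus lie inside $V^0$, and so are optional. If $t_v=0$, there are none by (P2). If $t_v>0$, then $v$ is full in both matchings. ∎

**Lemma 4.** The clearing vectors are closed under meet and join.

*Proof.* Use the notation of Lemma 3. Let $L$ agree with $N$ on the edges inside $V^-$ and with $M$ elsewhere. Then $L(v)=N(v)$ on $V^-$ and $L(v)=M(v)$ elsewhere. We show that $(t\vee t',L)$ is clearing.

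The conditions on agents are inherited from the two given pairs. So are the conditions on all edges that do not join $V^+$ to $V^-$.

An edge joining $V^+$ to $V^-$ belongs to both $M$ and $N$ or to neither. One of $t,t'$ has strictly larger cutoffs at both of its ends, and $t\vee t'$ takes the larger value at one end and the smaller at the other. By (P1), the edge is forced at $t\vee t'$ if it belongs to both matchings, and excluded if it belongs to neither. The meet is symmetric. ∎

The next example shows why a reduction to edge weights cannot work.

**Example 1.** There are four students $a,b,c,d$ and three institutions $i,j,h$. Institution $i$ has capacity two, and all other capacities are one. The edges $(a,i)$ and $(b,j)$ have surplus 20 and both caps 19. The remaining edges are rigid, with the following payoffs for the student and the institution. We leave the numbers unscaled.

| $(a,j)$ | $(b,i)$ | $(c,i)$ | $(d,i)$ | $(c,h)$ | $(d,h)$ |
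|---|---|---|---|---|---|
| 15, 15 | 15, 15 | 4, 10 | 2, 19 | 2, 4 | 4, 2 |

At each vector below, the forced edges form the stated matching and all other edges are excluded.

| Matching | $t_a=t_b$ | $t_c=t_d$ | $t_i=t_j$ | $t_h$ |
|---|---|---|---|---|
| $M_1=\{ai,bj,ci,dh\}$ | 16 | 3 | 3 | 1 |
| $M_2=\{aj,bi,ci,dh\}$ | 14 | 3 | 9 | 1 |
| $M_3=\{aj,bi,di,ch\}$ | 14 | 1 | 11 | 3 |
| $M_4=\{ai,bj,di,ch\}$ | 3 | 1 | 16 | 3 |

The inequalities involved are strict, so the four matchings remain stable after a small perturbation into general position. Let $\{a,c\}$ and $\{b,d\}$ be families. Then $M_1$ and $M_3$ are optimal for the sibling objective, while $M_2$ and $M_4$ are not. Yet every edge weighting $w$ satisfies $w(M_1)+w(M_3)=w(M_2)+w(M_4)$. No edge weighting has exactly the optimal stable matchings as its minimizers.

## 4 An Algorithm for Least Clearing Cutoffs

### 4.1 The Cutoff Auction

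Put $\bar p_v=\max_{e\in E(v)}p_v(e)$. Every clearing vector lies in the box $0\le t_v\le\bar p_v$, because an agent with a positive cutoff has an available edge. To *advance* an agent means to raise its cutoff by one if it is an institution, and to lower it by one if it is a student.

The auction maintains a vector $t$ and an edge set $F$ consistent with it. The *excesses* are

$$\epsilon_F(i)=|F(i)|-q_i,\qquad \epsilon_F(s)=q_s-|F(s)|.$$

An agent is *unsettled* if it has positive excess and is either an institution or a student with a positive cutoff. Orient each optional edge from its institution to its student if it belongs to $F$, and the other way otherwise. Flipping membership in $F$ along a directed path moves one unit of excess from its first agent to its last.

**Initialization.** Start from the input vector, with $F$ the set of forced edges.

**Main loop.** While there is an unsettled agent, choose one, $r$, and repeat the following until it is no longer unsettled.

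1. Let $U$ be the set of agents reachable from $r$.
2. If some agent of $U$ has negative excess, flip a path from $r$ to that agent.
3. Otherwise, report failure if $U$ contains an institution with $t_i=\bar p_i$. If it does not, advance every agent of $U$. Then *repair* $F$ by adding forced edges and deleting excluded ones.

**Termination.** Return $(t,F)$ if it is clearing, and report failure otherwise.

By (P2), all students in $U$ have positive cutoffs, so Step 3 stays in the box.

**Theorem 2.** Given a vector $t$ in the box, the auction finds the least clearing vector $t'\succeq t$ and a matching in $\mathcal M_{t'}$, or correctly reports that there is no such vector. It can be implemented with $O(nm^2)$ operations.

### 4.2 Proof of Theorem 2

Lemma 5 shows that the auction never passes a clearing vector above its input, and that a failure in Step 3 is correct. Lemma 6 justifies the final test, and Lemma 7 gives the running time.

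**Lemma 5.** When Step 3 is reached, every clearing $t'\succeq t$ is ahead of $t$ at every agent of $U$.

*Proof.* Take $N\in\mathcal M_{t'}$, and suppose that $Z=\{u\in U:t'_u=t_u\}$ is nonempty. Only edges with exactly one end in $Z$ contribute to the difference $\epsilon_N(Z)-\epsilon_F(Z)$ of total excesses. Such an edge $e$ contributes $[e\in N]-[e\in F]$ if its institution is in $Z$, and the negative of this otherwise. Let $u$ be its end outside $Z$.

If $t'_u=t_u$, then $u\notin U$, and $e$ has the same status at both vectors. A negative contribution would make $e$ an optional edge directed from $Z$ to $u$, which contradicts $u\notin U$.

If $t'$ is ahead at $u$, apply (P1). When $u$ is a student, $e$ lies in $N$ unless it is excluded at $t$. When $u$ is an institution, $e$ lies outside $N$ unless it is forced at $t$. In both cases the contribution is nonnegative, and it equals one if $e$ is optional at $t$ and directed into $Z$.

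All excesses in $U$ are nonnegative. If $r\in Z$, then $\epsilon_F(Z)>0$. Otherwise some arc enters $Z$ from $U\setminus Z$ and contributes one. Either way, $\epsilon_N(Z)>0$. But $N$ is a matching, and the students of $Z$ are full in it, so $\epsilon_N(Z)\le0$. ∎

**Lemma 6.** If no agent is unsettled and some clearing $t'\succeq t$ exists, then $(t,F)$ is clearing.

*Proof.* Take $N\in\mathcal M_{t'}$. A student with $t_s>0$ has $|F(s)|\ge q_s\ge|N(s)|$. If $t_s=0$, each edge of $N(s)$ is available at $t$, so $N(s)\subseteq F(s)$ by (P2).

An institution with $t'_i>0$ has $|F(i)|\le q_i=|N(i)|$. If $t'_i=0$, each edge of $F(i)$ is available at $t'$, so $F(i)\subseteq N(i)$.

Summing over each side gives $|F|\ge|N|\ge|F|$, so $F$ and $N$ have the same degrees. Thus $F$ is a matching and fills every student with $t_s>0$. It also fills every institution with $t_i>0$, since then $t'_i>0$. ∎

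**Lemma 7.** The auction can be implemented with $O(nm^2)$ operations.

*Proof.* Each edge changes availability at most twice. We claim that an advance requires no repair at any edge whose availability is unchanged.

This is clear for an unavailable edge, and for an available edge with both or neither of its ends in $U$. If only its institution is in $U$, its cutoff sum rises by one. If it belongs to $F$, it was not optional, by the definition of $U$, so it does not become excluded. If only its student is in $U$, the sum falls by one. If it lies outside $F$, it was not optional, so it does not become forced. This proves the claim.

There are therefore at most $2m$ repairs. The quantity $\sum_v\max\{\epsilon_F(v),0\}$ starts at $O(m)$, rises by at most one per repair, and falls by one per flip. So there are $O(m)$ flips.

End a phase at each flip, each change of availability, and each time a student $r$ reaches cutoff zero. There are $O(m)$ phases. Within a phase, $F$ and the arcs inside $U$ are fixed, so $U$ only grows. We perform in one batch all advances up to the next enlargement of $U$, the end of the phase, or failure. The batch length is the minimum of $O(m)$ differences involving cutoffs, caps and surpluses. A phase has $O(n)$ batches, each costing $O(m)$ operations. ∎

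## 5 The General Algorithm

### 5.1 Structural Preliminaries

For a clearing vector $t$, define

$$\Phi(t)=\min_{M\in\mathcal M_t}g(M).$$

By Lemma 1, our task is to minimize $\Phi$.

Call an edge *variable* at $t$ if it belongs to some but not all members of $\mathcal M_t$. Let $E^*$ be the set of variable edges, and call the components of $(V,E^*)$ the *blocks* of $t$. Fix $M\in\mathcal M_t$ and put $B=M\setminus E^*$. Variable edges are optional and degrees are invariant by Lemma 3, so

$$\mathcal M_t=\{B\cup X: X\subseteq E^*,\ |X(v)|=|M(v)|-|B(v)|\text{ for all }v\}.\tag{2}$$

In particular, the choices in different blocks are independent.

**Lemma 8.** If all objectives are tie-convex, then $\Phi(t)$ and a matching attaining it can be computed in strongly polynomial time.

*Proof.* Obtain $M\in\mathcal M_t$ by running the auction from $t$, and orient the optional edges according to $M$. Flipping a directed cycle gives another member of $\mathcal M_t$. Conversely, the symmetric difference of $M$ and another member decomposes into directed cycles. Hence $E^*$ consists of the edges on directed cycles, and is easy to compute.

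Each such cycle is neutral under the splits $(t_s,t_i)$, so $E^*(v)\subseteq T_v(t_v)$. If $E^*(v)\ne\emptyset$, then $v$ is full by (P2). Therefore $X\mapsto g_v(B(v)\cup X)$ is M-convex on the subsets of $E^*(v)$ of the size required in (2).

The sets $E^*(s)$ partition $E^*$. Summing the students' functions, with value $\infty$ when a size requirement fails, thus gives an M-convex function on subsets of $E^*$. The same holds for the institutions. Both functions are finite at $M\cap E^*$, and Theorem 1(a) minimizes their sum. ∎

The next lemma is the key step. One agent's cutoff need not determine its partners, but it does determine the optimization problem in its entire block.

**Lemma 9.** For arbitrary objectives, there are functions $c_v$ such that $\Phi(t)=\sum_v c_v(t_v)$ for every clearing $t$. Consequently, all clearing $t,t'$ satisfy

$$\Phi(t)+\Phi(t')=\Phi(t\wedge t')+\Phi(t\vee t').\tag{3}$$

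*Proof.* For a block $K$ of $t$, put

$$\varphi_t(K)=\min_{M\in\mathcal M_t}\sum_{v\in K}g_v(M(v)).$$

By (2), $\Phi(t)=\sum_K\varphi_t(K)$. Let $t'$ be another clearing vector, and let $V^0$ be the set of agents at which $t$ and $t'$ agree.

By Lemma 3, every $M\in\mathcal M_t$ agrees with every $N\in\mathcal M_{t'}$ on the edges leaving $V^0$. None of these edges is therefore variable at either vector.

Now use $M$ on the edges inside $V^0$ and $N$ elsewhere. The result belongs to $\mathcal M_{t'}$, because edges inside $V^0$ have the same status at both vectors and the degrees are unchanged. It gives each agent of $V^0$ the same edges as $M$ does. By symmetry, $\mathcal M_t$ and $\mathcal M_{t'}$ have exactly the same restrictions to the edges meeting $V^0$.

It follows that every $v\in V^0$ has the same block $K\subseteq V^0$ at both vectors, and that $\varphi_t(K)=\varphi_{t'}(K)$. Thus $c_v(t_v)=\varphi_t(K)/|K|$ is well defined, and these numbers sum to $\Phi(t)$. Equation (3) follows coordinatewise, using Lemma 4. ∎

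A cutoff can take exponentially many values, so we cannot tabulate $c_v$. We instead record which caps have been crossed. An *event* is a pair $(v,e)$ with $e\in E(v)$. The events of $t$ are

$$A(t)=\{(s,e):t_s\le p_s(e)\}\cup\{(i,e):t_i>p_i(e)\}.$$

The map $A$ sends joins to unions and meets to intersections.

**Lemma 10.** Clearing vectors with the same events have the same family $\mathcal M_t$.

*Proof.* The events determine the available edges. For any matching $N$ of available edges,

$$\gamma(N)=\sum_v t_v|N(v)|+\sum_{e=(s,i)\in N}\big(\gamma(e)-t_s-t_i\big)\le\sum_v t_vq_v+\sum_{e=(s,i)\text{ forced}}\big(\gamma(e)-t_s-t_i\big).$$

Equality holds exactly when $N\in\mathcal M_t$. Since $\mathcal M_t$ is nonempty, it is the family of maximum-surplus matchings among the available edges. ∎

### 5.2 The Algorithm

**Step 1: Order the Events.** Run the auction from the least vector of the box. If it fails, there is no strongly stable matching. Otherwise let $t^0$ be its output.

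For each event $\alpha\notin A(t^0)$, run the auction from the least vector of the box having that event. This gives the least clearing vector $t^\alpha$ with $\alpha\in A(t^\alpha)$. Discard $\alpha$ if no such vector exists.

Let $\mathcal P$ be the set of distinct vectors $t^\alpha$, ordered by $\preceq$. It has at most $2m$ elements. Call $D\subseteq\mathcal P$ *closed* if it is closed downward. For closed $D$, let $t^D$ be the join of $t^0$ and the members of $D$, and put $\Psi(D)=\Phi(t^D)$.

**Step 2: Assign Weights.** For $\rho\in\mathcal P$, let $D_\rho=\{\rho'\in\mathcal P:\rho'\preceq\rho\}$. Use Lemma 8 to compute

$$w(\rho)=\Psi(D_\rho)-\Psi(D_\rho\setminus\{\rho\}).$$

**Step 3: Minimum Weight Closed Set.** Find a closed set $D$ of minimum weight by one minimum cut computation [Picard, 1976]. Return a matching attaining $\Phi(t^D)$, with splits as in Lemma 1.

### 5.3 Correctness of the Algorithm

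**Claim 1.** For every clearing $t$, some closed $D$ has $\Psi(D)=\Phi(t)$. Moreover, every closed $D$ satisfies $\Psi(D)=\Psi(\emptyset)+\sum_{\rho\in D}w(\rho)$.

*Proof.* A clearing vector $t$ has an event $\alpha\notin A(t^0)$ exactly when $t^\alpha$ exists and $t^\alpha\preceq t$. Hence, for closed $D$,

$$A(t^D)=A(t^0)\cup\{\alpha:t^\alpha\in D\}.\tag{4}$$

Taking $D=\{\rho\in\mathcal P:\rho\preceq t\}$ gives $A(t^D)=A(t)$. Lemma 10 then proves the first statement.

For closed $D$ and $D'$, equation (4) shows that $t^D\vee t^{D'}$ has the same events as $t^{D\cup D'}$, and that $t^D\wedge t^{D'}$ has the same events as $t^{D\cap D'}$. Lemmas 9 and 10 give

$$\Psi(D)+\Psi(D')=\Psi(D\cup D')+\Psi(D\cap D').$$

Let $\rho$ be maximal in $D$, and apply this identity to $D\setminus\{\rho\}$ and $D_\rho$. We obtain $\Psi(D)=\Psi(D\setminus\{\rho\})+w(\rho)$. Induction on $|D|$ finishes the proof. ∎

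**Theorem 3.** In a many-to-many market with bounded salaries, arbitrary ties and tie-convex objectives, one can find a strongly stable matching minimizing $\sum_v g_v(M(v))$, or decide that no strongly stable matching exists, in strongly polynomial time.

*Proof.* Correctness follows from Lemma 1 and Claim 1. The algorithm performs $O(m)$ auctions, $O(m)$ applications of Lemma 8, and one minimum cut computation on $O(m)$ nodes. ∎

Only Lemma 8 uses tie-convexity. For arbitrary objectives, the algorithm is still a reduction to $O(m)$ degree-constrained problems of the form (2), in which preferences play no further role.

### 5.4 Additional Properties

**Lemma 11.** Suppose every agent has capacity one or has no neutral set with more than three edges. Then, for arbitrary objectives, both the utilitarian and the egalitarian cost can be minimized over strongly stable matchings in strongly polynomial time.

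*Proof.* All objectives are tie-convex in such a market, so Theorem 3 handles the utilitarian cost.

Consider $t^0$ and the $O(m)$ vectors evaluated in Step 2. They do not depend on the objectives. At each of them, (2) leaves at most $\max\{3,|E(v)|\}$ candidates for $M(v)$. List all these candidates.

If a set $Y\subseteq E(v)$ is not listed, apply Claim 1 to the cost that equals $-1$ when $M(v)=Y$ and $0$ otherwise. All the evaluated values of $\Psi$ vanish, so $\Phi$ vanishes identically. Hence no strongly stable matching has $M(v)=Y$.

The optimal egalitarian cost is therefore among polynomially many known values. To test a value $R$, replace each $g_v$ by the indicator of $g_v>R$ and check whether the utilitarian optimum is zero. ∎

**Corollary 1.** In a market with bounded salaries in general position, stable matchings exist. For arbitrary objectives, both the utilitarian and the egalitarian cost can be minimized over all stable matchings in strongly polynomial time.

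*Proof.* Existence is the theorem of Fujishige and Tamura [2007] recalled in Section 2. The rest follows from Lemmas 2 and 11. ∎

Section 3.2 and Theorem 3 also give the following.

**Corollary 2.** With any ties and bounded salaries, the total diversity penalty can be minimized over strongly stable matchings in strongly polynomial time under one-to-one counting. The same holds under one-to-all counting if the categories are laminar.

### 5.5 Almost-Linear Time without Salaries

We now consider rigid markets, given by their preference lists. If one side has strict lists, super-stability equals strong stability, because an edge outside the matching cannot give its end on that side exactly its threshold. If both sides have strict lists, it equals ordinary stability. Thus the next theorem includes the model of Csáji and Sun. Sets are passed to the oracle as linked lists that we maintain.

**Theorem 4.** In a rigid market, minimizing arbitrary objectives over super-stable matchings reduces, in $O(m+mT_g)$ time, to one minimum cut problem with $O(m)$ nodes and arcs. For integer objectives of absolute value at most $W\ge2$, the utilitarian optimum can be found deterministically in $m^{1+o(1)}\log W+O(mT_g)$ time. For real objectives, the egalitarian optimum can be found in $O(m\log m+mT_g)$ time. The algorithms also detect when no super-stable matching exists.

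*Proof.* Break ties arbitrarily. Let $p_v$ number the edges at $v$ from $1$ (worst) to $|E(v)|$ (best), and put $\gamma(e)=p_s(e)+p_i(e)+1$. Lemmas 3 and 4 and Theorem 2 still apply, since they use only integrality and the fact that each surplus exceeds its caps.

No edge is now optional, so the only set consistent with $t$ is the set $M_t$ of available edges. Call a cutoff of $v$ *allowed* if it is zero or the lowest number in one of the original ties of $v$. The super-stable matchings are exactly the sets $M_t$ for clearing vectors $t$ with allowed cutoffs. Indeed, a super-stable matching is obtained by giving each full agent the lowest number in the tie of its worst edge, and all other agents zero. Conversely, at such a vector, an edge that violates super-stability would be available.

In the auction, $U$ is always a single agent, and each advance takes constant time. So we find the least clearing vector $t^0$ in $O(m)$ time. Exchanging the two sides gives the greatest one, $\bar t$. By Lemma 3, any $t$ between them is clearing provided that $M_t$ has the same degrees as $M_{t^0}$.

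**A maximal chain.** At a clearing $t$, call $v$ *active* if $t_v\ne\bar t_v$. Advancing an active agent alone changes the availability of at most one edge. If there is such an edge, let $\nu(v)$ be its other end. By Lemma 3, any clearing $t'\succeq t$ that is ahead at $v$ is also ahead at $\nu(v)$. In particular, $\nu(v)$ is active.

Follow $\nu$ from an active agent, keeping the path on a stack, until it stops or closes a cycle. Advance the last agent in the first case and the whole cycle in the second. In the first case the matching is unchanged.

In the second case, each institution $i$ on the cycle loses its edge numbered $t_i$, and each student gains one edge. The gained edge was outside $M_t$ and had number at least $t_i$ at its institution $i$. It differs from the lost edge, so its number exceeds $t_i$ and it is available after the advance. Degrees are preserved, and the new vector is clearing. By the property of $\nu$, no clearing vector lies strictly between the old and the new one.

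Pop the advanced agents and continue. Among the agents left on the stack, only the pointer of the top one can have changed. Each push is paid for by an advance, and there are at most $2m$ advances. We obtain a chain $t^0\prec\dots\prec t^k=\bar t$ in $O(m)$ time. Write $M^j=M_{t^j}$.

By Lemma 3, $M_t(v)$ depends only on $t_v$ when $t$ is clearing, and every possible value of $t_v$ occurs on the chain. We therefore obtain all costs $c_v(t_v)=g_v(M_t(v))$ with $O(m)$ evaluations.

**A linear-size description.** We claim that a vector $t$ between $t^0$ and $\bar t$ is clearing exactly when

(a) it has made all or none of the advances in each step of the chain; and

(b) every edge that belongs to no $M^j$ is unavailable at $t$.

If $t$ is clearing, then $(t\vee t^{j-1})\wedge t^j$ equals $t^{j-1}$ or $t^j$, which proves (a). Condition (b) holds because each $M_t(v)$ occurs on the chain.

Conversely, assume (a) and (b), and let $D$ be the set of steps made by $t$. We show that the incidence vectors satisfy

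$$\chi(M_t)=\chi(M^0)+\sum_{j\in D}\big(\chi(M^j)-\chi(M^{j-1})\big).\tag{5}$$

On an edge in no $M^j$, both sides vanish. For any other edge $e=(s,i)$, put $\sigma=[t_s\le p_s(e)]$ and $\lambda=[t_i>p_i(e)]$. If $e\in M^0$, then $\sigma=1$; otherwise $\sigma$ indicates whether the step in which $e$ enters belongs to $D$. If $e\in M^k$, then $\lambda=0$; otherwise $\lambda$ indicates whether the step in which $e$ leaves belongs to $D$.

When both steps exist, both advance $i$, and the entering step comes first. Hence $\lambda\le\sigma$ in every case. The left side of (5) is $\sigma(1-\lambda)$ and the right side is $\sigma-\lambda$, so they agree. By (5), $M_t$ has the same degrees as $M^0$, and $t$ is clearing.

**The cut problem.** Introduce one Boolean variable for each advance between $t^0$ and $\bar t$. The order of each agent's advances and condition (a) take $O(m)$ implications. Condition (b) takes one implication $\sigma\Rightarrow\lambda$ per edge. A cutoff that is not allowed is forbidden by the implication that reaching it entails passing it. Statements that are constant on the interval are replaced by true or false.

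Weight each advance by the change it causes in $c_v$. This is a minimum-weight closure problem of size $O(m)$, and hence a minimum cut problem. The deterministic algorithm of van den Brand et al. [2023] solves flow problems with $O(m)$ arcs and integer capacities at most $C$ in $m^{1+o(1)}\log C$ time. Here $C=O(mW)$ suffices.

For the egalitarian cost, use binary search over the $O(m)$ values $c_v(t_v)$. Each test forbids the cutoffs of larger cost and checks the implications by a graph search in $O(m)$ time. ∎

## 6 Hardness beyond Tie-Convexity

Adding an affine function preserves M-convexity. We now show that a single function outside this class already makes the problem hard.

**Theorem 5.** Fix a rational-valued function $f$ on the $k$-subsets of a finite set $T$ that is not M-convex. Minimizing $\sum_i g_i(M(i))$ over strongly stable matchings is NP-hard, even in rigid many-to-one markets where

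- a strongly stable matching exists;
- each student lists at most two institutions, and each institution lists at most $|T|$ students; and
- each objective is zero or, on sets of size $k$, a copy of $f$ plus an affine function.

*Proof.* By Theorem 1(b), there are disjoint sets $C$ and $Q=\{a,a',b,b'\}$, with $|C|=k-2$, such that the following holds. Write $f_C(X)=f(C\cup X)$ for two-element sets $X\subseteq Q$. Then $f_C(X)+f_C(Q\setminus X)$ is minimized exactly at $\{a,a'\}$ and $\{b,b'\}$.

Put $\Delta(X)=f_C(X)-f_C(Q\setminus X)$. Define $w(x)=-\frac14\sum_{X\ni x}\Delta(X)$ for $x\in Q$, and $w=0$ elsewhere. The values of $\Delta$ on complementary sets cancel, so $w(X)=-\frac12\Delta(X)$, and

$$f_C(X)+w(X)=\tfrac12\big(f_C(X)+f_C(Q\setminus X)\big).$$

Let $\hat f$ be $f+w$ minus the minimum of this expression. On the sets $C\cup X$, the function $\hat f$ is nonnegative, and it vanishes exactly for $X=\{a,a'\}$ and $X=\{b,b'\}$.

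We reduce from positive one-in-three satisfiability [Garey and Johnson, 1979, problem LO4]. For each occurrence of a variable, create a *switch*: an institution with capacity $k$ and objective $\hat f$, listing its own copy of $T$. Students of $C$ list only their switch. Add the following institutions, all with zero objective.

- For each student outside $C\cup Q$, add an institution of capacity one that lists only her.
- Number the occurrences of each variable cyclically. For each occurrence $j$, add a *link* of capacity one that lists $a'_j$ and $b'_{j+1}$.
- For each clause, add an institution of capacity one that lists its three students $a$, and an institution of capacity two that lists its three students $b$.

Every agent is indifferent among all its partners and has at least as many edges as its capacity. A matching is thus strongly stable exactly when every agent is full. In such a matching, each switch holds $C$ and two students of $Q$.

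Such a matching exists. Send every $a'$ to her link and every student outside $C\cup Q$ to her private institution. In each clause, send the first $a$ and the other two students $b$ to the clause institutions. Leave everyone else at their switches.

The cost is zero exactly when each switch holds either $\{b,b'\}$, which we read as true, or $\{a,a'\}$, which we read as false. The other two students of $Q$ must then go to their second institutions. A link is exactly filled if and only if its two switches agree. The clause institutions are exactly filled if and only if exactly one of their three switches is true. Hence the optimum is zero precisely for the satisfiable instances. ∎

**Corollary 3.** Consider strong stability in rigid many-to-one markets whose ties have length at most $\tau_S$ for students and at most $\tau_I$ for institutions. Optimizing arbitrary objectives is polynomial if $\tau_S=1$ or $\tau_I\le3$, and NP-hard otherwise. For $\tau_S=2$ and $\tau_I=4$, hardness holds both for one-to-all counting with two categories and for the sibling objective with families of size two.

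*Proof.* The positive cases follow from Lemma 11. For hardness, use the construction above with $T=Q$ and $k=2$.

For diversity, place $a$ in both categories, $a'$ in neither, $b$ only in the first, and $b'$ only in the second. Each switch asks for exactly one student of each category, and all other quotas are nonbinding. The penalty at a switch vanishes exactly on $\{a,a'\}$ and $\{b,b'\}$.

For siblings, make $\{a,a'\}$ and $\{b,b'\}$ families. A family can be united only at its switch. The number of united families therefore equals the number of switches exactly when every switch holds one of these two pairs. ∎

## 7 Conclusions

Optimizing arbitrary institutional objectives does not require a representation by edge weights. It is enough that the best attainable cost is a sum of functions of individual cutoffs, and this remains true with bounded salaries and ties. In general position, it gives a strongly polynomial algorithm for all objectives under ordinary stability. With ties and strong stability, the remaining difficulty is the choice among tied partners, and M-convexity marks its boundary in the sense of Theorem 5.

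Outside general position, a strongly stable matching may fail to exist, which our algorithm detects. We leave open whether objectives that also depend on salaries can be handled, and whether the almost-linear running time extends to markets with flexible edges.
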